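# Nested Estimation of CoVaR Without Smooth Prices: Optimal Rates for Generic Stock Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the simulation budget needed to estimate CoVaR when derivative prices are merely measurable. The market has a common factor of any dimension and $r$ independent stock-specific factors. Each derivative involves at most $k$ of the latter and can be simulated separately. We assume known second-moment bounds on payoffs, bounded conditional densities of stock losses, and a moment condition. When the stock positions and confidence levels are drawn from an absolutely continuous distribution, our estimator converges in probability at rate $\Gamma^{-1/2}$ if $r-k\ge4$, at rate $\Gamma^{-1/2}\log\Gamma$ if $r-k=3$, and at rate $\Gamma^{-(r-1)/(2k+4)}$ otherwise. Here $\Gamma$ counts inner-level observations. For $1\le k<r$ these rates are minimax optimal, even among sequential procedures. If $r-k\ge5$, the estimator is asymptotically normal for almost every stock position, at all confidence levels where the joint loss density is positive.

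## 1. Introduction

A large loss at one financial institution seldom stays there. Supervisors therefore ask how much a second institution may lose when the first is in distress. CoVaR (Adrian and Brunnermeier 2016) is the standard measure of this exposure. Let $\mu(Z)$ and $\nu(Z)$ be the losses of two portfolios under risk factors $Z$, and let $q$ be the $\alpha$-quantile of $\mu(Z)$. The CoVaR is
$$\theta=\inf\{y:\ \Pr(\nu(Z)\le y\mid \mu(Z)=q)\ge\beta\}.$$
The conditioning event has probability zero. Moreover, when the portfolios hold derivatives, $\mu$ and $\nu$ are conditional expectations that can be observed only through inner-level simulation. Efficiency is measured against the number $\Gamma$ of inner-level observations.

For a single portfolio, standard nested simulation converges at rate $\Gamma^{-1/3}$ (Gordy and Juneja 2010). Regression improves on this when prices are smooth or lie in a known linear space (Broadie et al. 2015, Hong et al. 2017, Wang et al. 2024). Multilevel methods come within a logarithm of $\Gamma^{-1/2}$ for loss probabilities (Giles and Haji-Ali 2019, Xu and Wang 2026) and attain it for expected shortfall (Giles and Haji-Ali 2019, Liang et al. 2026). These results do not involve conditioning on a null event. In nonparametric regression, integrals over such thin sets generally cannot be estimated at the square-root rate (Chen and Gao 2025).

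For CoVaR with closed-form losses, Huang et al. (2022) obtain the cube-root rate by batching, and the square-root rate for quadratic losses. Lin, Song and Hong (2024) introduced the nested problem and asked whether $\Gamma^{-1/2}$ is attainable. Their decoupled estimator fits the loss functions first and then evaluates the fits on many cheap scenarios. Its nonparametric rates approach $\Gamma^{-1/2}$ as the order of smoothness becomes large relative to the dimension, under additional conditions on the density of the fitting errors. Two questions remain: *When is the rate exactly $\Gamma^{-1/2}$, and is smoothness needed for it?*

We answer both for generic stock positions, in the factor model of Section 2. Smoothness is not needed. What matters is the number $m$ of stock-specific factors that every derivative leaves out.

- Theorem 1 gives the rate $\Gamma^{-1/2}$ for $m\ge4$, and explicit slower rates for $m\le3$. The stock positions and confidence levels are drawn at random, and the derivative prices are arbitrary.
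- Theorem 2 gives a central limit theorem for $m\ge5$. It holds for almost every fixed position and all levels at which the joint density is positive.
- Theorem 3 gives matching worst-case lower bounds for every $m\ge1$. In particular, the threshold four is sharp.

Our estimator fits no surface. It draws several copies of each factor and recombines them, so that each inner-level observation serves many scenarios. This gives unbiased estimates of the joint characteristic function whose variance decreases with the frequency.

The ingredients have separate histories. Recombination is a product-form estimator, or generalized U-statistic (Kuntz et al. 2022). It yields root-$n$ density estimates for suitable functions of independent, exactly observed variables (Frees 1994, Giné and Mason 2007). Hong et al. (2017) split a portfolio into low-dimensional parts before smoothing. We remove inner-level bias with the Poisson estimator (see Beskos et al. 2006) and allocate the budget as in Giles (2008). Averaging over stock positions adapts the Fourier method for projection theorems (Kaufman 1968). Our contribution is the variance bound obtained by combining these ideas, the resulting CoVaR estimator, and the proof that its rates cannot be improved.

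Section 2 states the model. Section 3 presents and analyzes the estimator, and Section 4 proves the lower bounds. Section 5 treats an option portfolio, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Problem Formulation

Fix $r\ge2$ and $1\le k\le r$. Write $m=r-k$ and $[r]=\{1,\dots,r\}$. The risk factors are $Z=(Z_0,Z_1,\dots,Z_r)$, with known distribution. Each component takes values in a standard Borel space, so it may be an entire path.

Derivatives are grouped into *books*, indexed by a known nonempty family $\mathcal S$ of subsets of $[r]$ of size at most $k$. Book $S$ contributes a measurable loss vector $L_S(z_0,z_S)\in\mathbb R^2$ to the two portfolios. The portfolios also hold positions $a,b\in\mathbb R^r$ in $r$ stocks. The loss $U_j$ on one share of stock $j$ is a known function of $(Z_0,Z_j)$. Thus
$$(\mu,\nu)=\sum_{S\in\mathcal S}L_S(Z_0,Z_S)+\sum_{j=1}^r(a_j,b_j)U_j .$$

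An inner-level observation of book $S$ at a chosen point $(z_0,z_S)$ is an independent random vector $X_S$ with mean $L_S(z_0,z_S)$. A procedure has budget $\Gamma$ if it uses at most $\Gamma$ such observations in expectation. As in Lin et al. (2024), outer-level scenarios and arithmetic are not charged.

**Assumption 1.**

(a) $Z_0,\dots,Z_r$ are independent.

(b) There are known functions $v_S\ge1$ with $\mathrm E|X_S|^2\le v_S(z_0,z_S)$ at every point.

(c) Given $Z_0$, each $U_j$ has a density bounded by $\kappa=\kappa(Z_0)\ge1$.

(d) $\mathrm E[\kappa^r(\sum_Sv_S+\sum_jU_j^2)]\le\sigma^2$ for a known constant $\sigma$.

Stocks may be dependent through $Z_0$, and every book may depend on all of $Z_0$. Section 5 verifies the assumption for correlated geometric Brownian motions.

Some genericity condition is needed, because a book of forwards can cancel given stock positions and leave an arbitrary joint law. We therefore fix the books and draw $(a,b,\alpha,\beta)$ independently of the simulation. If $\alpha$ is uniform, then $q$ has the law of $\mu$, so $\theta$ is almost surely well defined. The rate of interest is
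$$\rho(\Gamma)=\begin{cases}\Gamma^{-1/2},&m\ge4,\\ \Gamma^{-1/2}\log\Gamma,&m=3,\\ \Gamma^{-(r-1)/(2k+4)},&m\le2.\end{cases}$$
The letters $c,C$ denote positive constants that do not depend on $\Gamma$ and may change from line to line.

## 3. The Recombination Approach

### 3.1. The Algorithm

Let $\phi(\xi)=\mathrm E\,e^{\mathrm i(\xi_1\mu+\xi_2\nu)}$. Let $F$ and $f$ be the distribution function and density of $\mu$; the density will be shown to exist for almost every $(a,b)$. Let $G(\cdot\mid x)$ be the distribution function of $\nu$ given $\mu=x$. Define
$$\chi(y)=\frac12+\frac1\pi\int_0^1\frac{\sin ty}{t}\,dt,\qquad H(x,y)=f(x)G(y\mid x),\qquad K(x,y)=H(x,y)-f(x)\chi(y).$$

We use the Fourier kernel $e^{\mathrm i\xi\cdot x}$. By the Dirichlet integral, the transform of $y\mapsto1\{u\le y\}-\chi(y)$ is $(1\{|t|\le1\}-e^{\mathrm itu})/(\mathrm it)$. Hence the transforms of $f$, $F-\chi$ and $K$ are
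$$\mathsf T_f\phi(t)=\phi(t,0),\qquad \mathsf T_F\phi(t)=\frac{1\{|t|\le1\}-\phi(t,0)}{\mathrm it},\qquad \mathsf T_K\phi(\xi)=\frac{\phi(\xi_1,0)1\{|\xi_2|\le1\}-\phi(\xi)}{\mathrm i\xi_2}.\tag{1}$$

Estimated distribution functions need not be monotone, so we invert them by rearrangement. Let $1_+$ be the indicator of $[0,\infty)$, and note that $\chi-1_+\in L^2$. Whenever $G-1_+\in L^2$, put
$$Q_\beta[G]=\operatorname{Leb}\{y\ge0:G(y)<\beta\}-\operatorname{Leb}\{y<0:G(y)\ge\beta\}.$$
For a distribution function this is the usual quantile.

At level $\ell\ge0$ we always write $n=2^\ell$. The frequency shells are $\mathcal A_0=\{|\xi|_\infty\le1\}$ and $\mathcal A_\ell=\{n/2<|\xi|_\infty\le n\}$ for $\ell\ge1$. On each shell, the expressions in (1) involve only values of $\phi$ on that shell. Put $\Lambda=\Gamma^{1/(k+2)}$ and $N_\ell=\lfloor N_\ell^*\rfloor$, where
$$N_\ell^*=c_0\times\begin{cases}\Gamma n^{-k-5/2},&m\ge4,\\ \Gamma n^{-k-2}/\log\Gamma,&m=3,\\ (\Lambda/n)^{k+3/2},&m\le2.\end{cases}$$

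**Algorithm 1 (Recombination estimator of CoVaR).**

*The first stage: simulation.* At each level $\ell$, generate $N_\ell$ independent *arrays* as follows.

1. Draw one copy of $Z_0$ and $n$ copies $Z_{j,1},\dots,Z_{j,n}$ of each $Z_j$, $j\ge1$. Each node $I\in[n]^r$ defines a scenario $Z_I=(Z_0,Z_{1,I_1},\dots,Z_{r,I_r})$, with stock losses $U_{j,I_j}$.
2. For each book $S$ and each $I_S\in[n]^S$, evaluate $\lambda=|\mathcal S|n^2v_S$ at the corresponding point. Draw $J\sim\mathrm{Poisson}(\lambda)$ observations $X_1,\dots,X_J$ there, and set
$$P_{S,I_S}(\xi)=\prod_{t=1}^J(1+\mathrm i\,\xi\cdot X_t/\lambda).$$

*The second stage: estimation.*

3. For each array, form
$$\Psi_I(\xi)=e^{\mathrm i\sum_j(\xi_1a_j+\xi_2b_j)U_{j,I_j}}\prod_SP_{S,I_S}(\xi),\qquad \Phi_\ell(\xi)=n^{-r}\sum_I\Psi_I(\xi).$$
4. On $\mathcal A_\ell$, let $\hat\phi$ be the average of the $N_\ell$ copies of $\Phi_\ell$, or zero if $N_\ell=0$. Substitute $\hat\phi$ in (1) and invert to obtain $\hat f,\hat F,\hat K$.
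5. Return $\hat q=Q_\alpha[\hat F]$ and $\hat\theta=Q_\beta[\chi+\hat K(\hat q,\cdot)/\hat f(\hat q)]$. Set $\hat\theta=0$ if $\hat f(\hat q)\le0$.

The estimates are real because $\hat\phi(-\xi)=\overline{\hat\phi(\xi)}$. An array contains $n^r$ scenarios and has expected cost at most $|\mathcal S|\sigma^2n^{k+2}$. In all three cases $\sum_\ell N_\ell n^{k+2}\le Cc_0\Gamma$. Taking $c_0$ to be a small multiple of $(|\mathcal S|\sigma^2)^{-1}$ therefore meets the budget.

### 3.2. Analysis of the Convergence Rate

#### 3.2.1. Preliminary Results

In this subsection $(a,b)$ is uniform on a fixed axis-parallel unit cube in $\mathbb R^{2r}$. Constants depend only on $r$, $\sigma$ and the cube.

**Lemma 1.** *Condition on $(a,b)$ and $Z_I$. For $|\xi|_\infty,|\xi'|_\infty\le n$,*
$$\mathrm E\Psi_I(\xi)=e^{\mathrm i\xi\cdot(\mu,\nu)},\qquad \mathrm E|\Psi_I(\xi)|^2\le e^2,$$
$$\mathrm E|\Psi_I(\xi)-\Psi_I(\xi')|^2\le C|\xi-\xi'|^2+C\,|(\xi-\xi')\cdot(\mu,\nu)|^2 .$$

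*Proof.* A product of a $\mathrm{Poisson}(\lambda)$ number of independent copies of $Y$ has mean $e^{\lambda(\mathrm EY-1)}$. This gives the first identity, and also
$$\mathrm E\Psi_I(\xi)\overline{\Psi_I(\xi')}=\exp\{\mathrm i(\xi-\xi')\cdot(\mu,\nu)+\xi^\top V\xi'\},\qquad V=\sum_S\frac{\mathrm E X_SX_S^\top}{|\mathcal S|n^2v_S}.$$
Since $\|V\|\le n^{-2}$, the second claim follows. The mean squared increment equals
$$\big(e^{\xi^\top V\xi}+e^{\xi'^\top V\xi'}-2e^{\xi^\top V\xi'}\big)+2e^{\xi^\top V\xi'}\big[1-\cos((\xi-\xi')\cdot(\mu,\nu))\big].$$
The first term is a mixed second difference of $e^{\xi^\top V\xi'}$, whose mixed second derivatives are bounded on the stated range. For the second term use $1-\cos x\le x^2/2$. ∎

The next lemma is the key estimate. It says that, on average over the stock positions, the $n^r$ dependent scenarios of an array are as good as $n^r$ independent, centered ones. The *data at node $I$* are $Z_I$ and the observations used in $P_{S,I_S}$, $S\in\mathcal S$.

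**Lemma 2.** *Let $R_I$ be a fixed complex-valued function of the data at node $I$. Let $t_1,\dots,t_r$ be independent of each other and of the array, with densities bounded by $2/n$. Then*
$$\mathrm E\Big|n^{-r}\sum_IR_Ie^{\mathrm i\sum_jt_jU_{j,I_j}}\Big|^2\le(1+4\pi)^rn^{-r}\,\mathrm E[\kappa^r|R_I|^2].$$

*Proof.* Expand the square, and consider two nodes that agree exactly on $A\subseteq[r]$. There are at most $n^{2r-|A|}$ such pairs. Let $\mathcal G$ be generated by their shared data: $Z_0$, the factors indexed by $A$, and the observations of the books $S\subseteq A$. Given $\mathcal G$ and $t$, the two summands are independent and identically distributed. Dropping the node index, the pair therefore contributes
$$\mathrm E\,\big|\mathrm E[R\,e^{\mathrm i\sum_{j\notin A}t_jU_j}\mid\mathcal G,t]\big|^2.\tag{2}$$

Put $d=r-|A|$. Given $\mathcal G$, the vector $U_{A^c}$ has a density $p\le\kappa^d$. The inner expectation in (2) is the Fourier transform of $p(u)\mathrm E[R\mid\mathcal G,U_{A^c}=u]$, evaluated at $t_{A^c}$. By Plancherel's theorem and Jensen's inequality, its squared modulus has Lebesgue integral at most $(2\pi\kappa)^d\mathrm E[|R|^2\mid\mathcal G]$.

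The density of $t_{A^c}$ is at most $(2/n)^d$, so (2) is at most $(4\pi/n)^d\mathrm E[\kappa^r|R|^2]$. Multiply by $n^{-|A|}$ and sum over $A$. ∎

**Lemma 3.** *For $\xi\in\mathcal A_\ell$ and $(t,0)\in\mathcal A_\ell$, averaging over the array and $(a,b)$,*
$$\mathrm E|\mathsf T_f\Phi_\ell(t)|^2\le Cn^{-r},\qquad \mathrm E|\mathsf T_F\Phi_\ell(t)|^2\le Cn^{-r-2},\qquad \mathrm E|\mathsf T_K\Phi_\ell(\xi)|^2\le\frac{Cn^{-r}}{1+\xi_2^2}.$$

*Proof.* For $\ell=0$, use Lemma 1 and $\Psi_I(0)=1$.

For $\ell\ge1$, the variables $t_j=\xi_1a_j+\xi_2b_j$ are independent, with densities at most $1/|\xi|_\infty\le2/n$. Lemmas 1 and 2, with $R_I=\prod_SP_{S,I_S}(\xi)$, give $\mathrm E|\Phi_\ell(\xi)|^2\le Cn^{-r}$. This proves everything except the last bound when $|\xi_2|\le1$.

In that case $|\xi_1|>n/2$. Condition on $b$ and write
$$\Psi_I(\xi)-\Psi_I(\xi_1,0)=R_I\,e^{\mathrm i\sum_j\xi_1a_jU_{j,I_j}}.$$
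Here $R_I$ does not depend on $a$. By Lemma 1, $\mathrm E[\kappa^r|R_I|^2]\le C\xi_2^2\,\mathrm E[\kappa^r(1+\nu^2)]\le C\xi_2^2$. Apply Lemma 2 with $t_j=\xi_1a_j$. ∎

**Lemma 4.** *Let $G-1_+\in L^2$, $\epsilon=\|\hat G-G\|_2<\infty$ and $0<\delta<1/2$. Then*
$$\int_\delta^{1-\delta}|Q_\beta[\hat G]-Q_\beta[G]|\,d\beta\le\delta^{-1}\epsilon\,(\epsilon+\|G-1_+\|_2).$$

*Proof.* A point $y$ contributes only when $\beta$ lies between $G(y)$ and $\hat G(y)$. Its contribution to the integral is thus at most $|\hat G-G|(y)$. It vanishes unless $|\hat G-G|(y)+|G-1_+|(y)\ge\delta$. Integrate over $y$ and use the Cauchy–Schwarz inequality. ∎

#### 3.2.2. Convergence Rate of the CoVaR Estimator

**Theorem 1.** *Suppose Assumption 1 holds. Draw $(a,b,\alpha,\beta)$, independently of the simulation, from a fixed absolutely continuous distribution on $\mathbb R^{2r}\times(0,1)^2$. For every $\delta>0$ there is a constant $C$ such that*
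$$\Pr\{|\hat\theta-\theta|>C\rho(\Gamma)\}\le\delta\qquad\text{for all }\Gamma\ge C.$$
*The constant depends only on $\delta$, $r$, $\sigma$ and that distribution.*

*Proof.* Outside a set of arbitrarily small probability, the distribution has bounded support and bounded density. It is therefore enough to take $(a,b)$ uniform on a unit cube and $(\alpha,\beta)$ independent and uniform on $(0,1)^2$. All $O_P$ bounds below are uniform over the books.

*Step 1: errors in $L^2$.* By Lemma 1, $\Phi_\ell$ is unbiased for $\phi$ given $(a,b)$. Regard $\mathbf K(x)=(f(x),K(x,\cdot))$ as an element of the Hilbert space $\mathbb R\times L^2(\mathbb R)$. Lemma 3, Jensen's inequality and Plancherel's theorem show that $f$ exists almost surely and that
$$\mathrm E\|\mathbf K\|_2^2+\mathrm E\|F-\chi\|_2^2\le C\sum_\ell n^{1-r}\le C.$$

On shell $\ell$, the mean squared error of each estimated transform is at most $\omega_\ell=\min(1,2/N_\ell^*)$ times the corresponding bound in Lemma 3. This includes the shells with $N_\ell=0$. Hence
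$$\mathrm E\|\hat{\mathbf K}-\mathbf K\|_2^2\le C\rho_K^2,\qquad \mathrm E\|\hat F-F\|_2^2\le C\rho_F^2,\qquad \mathrm E\|\partial_x\hat{\mathbf K}\|_2^2\le C\rho_D^2,$$
where
$$\rho_K^2=\sum_\ell\omega_\ell n^{1-r},\qquad \rho_F^2=\sum_\ell\omega_\ell n^{-1-r},\qquad \rho_D^2=\sum_{\ell:N_\ell\ge1}n^{3-r}.$$
Up to a constant, $\rho_K^2$ is bounded in the cases $m\ge4$, $m=3$ and $m\le2$ by
$$\Gamma^{-1}\sum_\ell n^{7/2-m},\qquad \sum_\ell\min\Big(n^{-k-2},\frac{\log\Gamma}{\Gamma}\Big),\qquad \Lambda^{-k-3/2}\sum_{\ell:n\le\Lambda}n^{5/2-m}+\Lambda^{1-r},$$
respectively. Thus $\rho_K\le C\rho$.

We also have $\rho_F\rho_D\le C\rho$. For $r\ge4$ this holds because $\rho_D\le C$ and $\rho_F\le\rho_K$. For $r\le3$ we have $m\le2$ and $\omega_\ell\le C(n/\Lambda)^{5/2}$. Then $\rho_F^2\le C\Lambda^{-5/2}$ and $\rho_D^2\le C\Lambda^{3-r}\log\Lambda$, whose product is $O(\Lambda^{1-r})$.

*Step 2: evaluation at the estimated VaR.* Lemma 4 gives $\hat q-q=O_P(\rho_F)$. Given $(a,b)$ and the simulation, $q$ has density $f$. Any function $g\ge0$ determined by these data satisfies $\mathrm E_\alpha g(q)\le\|f\|_2\|g\|_2$, and so
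$$g(q)=O_P(\|g\|_2).\tag{3}$$
Also $1/f(q)=O_P(1)$, since $\Pr\{f(q)<\epsilon\}\le\Pr\{|\mu|>x\}+2x\epsilon$ for every $x>0$, and $\mathrm E\mu^2\le C$.

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal function of $x\mapsto\|\partial_x\hat{\mathbf K}(x)\|$. Then
$$\|\hat{\mathbf K}(\hat q)-\mathbf K(q)\|\le\|\hat{\mathbf K}(q)-\mathbf K(q)\|+|\hat q-q|\,\mathcal M(q).$$
The maximal operator is bounded on $L^2$. By (3), the right side is $O_P(\rho_K+\rho_F\rho_D)=O_P(\rho)$.

*Step 3: inversion.* By (3), $\|\mathbf K(q)\|=O_P(1)$. It follows that $\hat f(\hat q)>0$ with probability tending to one, and that
$$\|\chi+\hat K(\hat q,\cdot)/\hat f(\hat q)-G(\cdot\mid q)\|_2=O_P(\rho),\qquad \|G(\cdot\mid q)-1_+\|_2=O_P(1).$$
Neither quantity depends on $\beta$. A second application of Lemma 4 completes the proof. ∎

Three comments are in order. First, the threshold comes from a simple balance. An array at level $\ell$ has squared error of order at most $n^{1-r}$ and cost of order at most $n^{k+2}$. Their product $n^{3-m}$ decays exactly when $m\ge4$.

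Second, the first stage uses neither the stock positions nor the confidence levels. It can be run offline and reused when the hedge changes.

Third, the case $k=r$ places no restriction on the underlyings of any derivative. The exponent $(r-1)/(2r+4)$ then tends to $1/2$ as $r$ grows, although the constant also depends on $r$.

### 3.3. Fixed Positions and Confidence Levels

With one more omitted factor, no averaging over the confidence levels is needed.

**Theorem 2.** *Suppose Assumption 1 holds and $m\ge5$. For Lebesgue-almost every $(a,b)$, the pair $(\mu,\nu)$ has a continuous density. For every $(\alpha,\beta)$ such that this density is positive at $(q,\theta)$,*
$$\sqrt\Gamma\,(\hat\theta-\theta)\Rightarrow N(0,\tau^2)\quad\text{for some }\tau^2<\infty.$$
*Here $\theta$ is defined through the continuous versions of $f$ and $H$. If $k=1$, the conclusion also holds for every $(a,b)$ such that, almost surely,*
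$$\big|\mathrm E[e^{\mathrm i\xi\cdot(L_{\{j\}}+(a_j,b_j)U_j)}\mid Z_0]\big|\le C|\xi|^{-3/r}\qquad(j\in[r],\ \xi\ne0).\tag{4}$$

The proof is in Appendix A. When $\tau>0$, a fixed number (at least two) of independent replications gives an asymptotically valid Student confidence interval.

## 4. Lower Bounds

Consider the following market. The factors $Z_1,\dots,Z_r$ are uniform on $[0,1]$, and $U_j=Z_j$. The common factor is $Z_0=(W,V,V')$, with independent components: $W$ is uniform on $\{-1,0,1\}$, and $V,V'$ are uniform on $[-1,1]$. The books are $[k],\{k+1\},\dots,\{r\}$.

Put $R=20r$, and let $\mathcal P$ be the class of models in this market whose payoff components are bounded by $2R$. Assumption 1 holds throughout $\mathcal P$, with $v_S=8R^2$, $\kappa=1$ and a common $\sigma$.

**Theorem 3.** *Let $1\le k<r$, and let $(a,b,\alpha,\beta)$ be uniform on $[1,2]^{2r}\times(0,1)^2$. There is $c>0$, depending only on $r$, such that for all large $\Gamma$ every procedure $\tilde\theta$ with budget $\Gamma$ satisfies*
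$$\sup_{\mathcal P}\Pr\{|\tilde\theta-\theta|\ge c\rho(\Gamma)\}\ge c.$$
*The procedure may know $(a,b,\alpha,\beta)$ in advance and choose all its observations sequentially.*

### 4.1. Construction and Preliminary Results

Take $L_{\{j\}}=(g_j(z_j),0)$ for $j>k$, and $L_{[k]}=(u,\ W+RV')$. The unknown function $u=u(W,V,z_{[k]})$ takes values in $[-R,R]$. It is observed through a payoff with values $\pm2R$ and mean $u$. All other components are observed without noise, and we reveal the functions $g_j$ to the procedure.

Now $\nu=b\cdot U+W+RV'$, where $V'$ is independent of $(\mu,U,W)$ and $|b\cdot U+W|\le R/4$. Hence $G(y\mid x)$ is affine in $y$ for $|y|\le3R/4$, and
$$\theta=R(2\beta-1)+\mathrm E[b\cdot U+W\mid\mu=q]\qquad\text{for }\tfrac14<\beta<\tfrac34.\tag{5}$$

Each $g_j$ consists of $M$ parabolic arcs at random heights:
$$g_j\Big(\frac{i+s}{M}\Big)=y_{j,i}-\frac{2s^2}{M},\qquad 0\le i<M,\quad 0\le s<1,$$
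where the $y_{j,i}$ are independent and uniform on $[0,1]$.

Divide $[0,1]^k$ into cells of side $h$, with lower corners $x_i$, and put $t_i(a)=a_{[k]}\cdot x_i$. Given $g$, let $p_a$ be the density of
$$Y_a=h\sum_{j\le k}a_jZ_j+\sum_{j>k}\big(g_j(Z_j)+a_jZ_j\big).$$
It is the convolution of a bounded density with another density, so it is continuous. On cell $i$, the variable $\mu-u$ has the law of $t_i(a)+Y_a$ and lies in $[-3r,3r]$.

Fix a smooth even probability density $\zeta$ supported in $[-1,1]$, and put $\zeta_\epsilon=\epsilon^{-1}\zeta(\cdot/\epsilon)$. The next lemma says that $p_a$ oscillates on a set of non-negligible measure. This prevents a procedure from gaining by concentrating its observations.

**Lemma 5.** *Let $m\in\{1,2,3\}$. There are $C_0,c>0$, depending only on $r$, with the following property. Suppose $h\le\epsilon$ and $C_0M\le1/\epsilon\le2C_0M^m$. Let $D=\epsilon^2\zeta_\epsilon''*p_a$ or, if $\epsilon=h$, let $D=p_a(\cdot-h)-p_a(\cdot+h)$. Then for every $a\in[1,2]^r$,*
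$$\mathrm E_g\operatorname{Leb}\{t:|D(t)|\ge c\,\epsilon^{(m-1)/2}\}\ge c.$$

The following lemma says that a single observation is informative about only a bounded number of scales.

**Lemma 6.** *Let $\eta,\tilde\eta$ be functions on $[-R,R]$ with integral zero, bounded in modulus by $1/2$. Suppose $\tilde\eta-\eta=\delta\sum_\epsilon\varphi_\epsilon''$, a finite sum over distinct powers of two. Suppose each $\varphi_\epsilon$ is smooth and supported in $[-R/2,R/2]$, with $|\varphi_\epsilon|\le C\epsilon$ and $|\varphi_\epsilon''|\le C/\epsilon$.*

*Observe any finite sequence of payoffs $\pm2R$ with a common unknown mean. The posterior means under the priors $(1+\eta)/(2R)$ and $(1+\tilde\eta)/(2R)$ differ by at most $C'\delta$, where $C'$ depends only on $C$ and $R$.*

Both lemmas are proved in Appendix B.

### 4.2. Proof of Theorem 3

By Markov's inequality and $\rho(C\Gamma)\asymp\rho(\Gamma)$, it suffices to consider procedures that never use more than $\Gamma$ observations. In each case we bound the average error probability under a prior on $\mathcal P$.

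We use the following fact. Two laws on $\{\pm2R\}$ with means $x,x'\in[-3R/2,3R/2]$ have Kullback–Leibler divergence at most $C(x-x')^2$. By the chain rule, these bounds add over sequential observations.

**The case $m\ge4$.** Take $u=RV$ and $g_j=0$. Replace the second component of $L_{[k]}$ by $RV'+\delta$ or $RV'-\delta$, observed through a payoff $\pm2R$. The two values of $\theta$ differ by $2\delta$, and the divergence is at most $C\Gamma\delta^2$. Le Cam's two-point inequality with $\delta=c\Gamma^{-1/2}$ gives the claim.

**The cases $m=1,2$.** Put $h=1/\lceil(C_1\Gamma)^{1/(k+2)}\rceil$, with $C_1$ chosen below, and $M=\lfloor1/(C_0h)\rfloor$. Draw independent uniform signs $s_i$. On cell $i$, set $u=Whs_i$ if $W\ne0$, and $u=RV$ if $W=0$.

Because $W$ is symmetric, the law of $(\mu,U)$ does not depend on the signs. Neither do $f$ and $q$. With $D=p_a(\cdot-h)-p_a(\cdot+h)$, equation (5) becomes
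$$\theta=\theta_0+\sum_id_is_i,\qquad d_i=\frac{h^kD(q-t_i(a))}{3f(q)},$$
where $\theta_0$ does not depend on the signs.

The regime $W=0$ ensures $f\ge1/(6R)$ on $[-4r,4r]$. This interval contains the support of $D(\cdot-t_i(a))$. Also $\operatorname{Leb}\{f>C\}\le1/C$, and $q$ has density $f$. By Lemma 5, each cell therefore satisfies
$$|d_i|\ge d:=c\,h^{k+(m-1)/2}$$
with probability bounded below. Call such a cell *influential*. It follows that, with probability at least $c_1$, we have $1/4<\beta<3/4$ and at least $c_1h^{-k}$ influential cells. The constant $c_1$ does not depend on $C_1$.

The likelihood factorizes over cells, even under sequential sampling. The signs are thus independent under the posterior; denote their posterior means by $\bar s_i$. The mutual information between the signs and the observations is at most the average divergence from the model with all $s_i=0$. Pinsker's inequality then gives
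$$\tfrac12\sum_i\mathrm E\bar s_i^2\le C\Gamma h^2\le Ch^{-k}/C_1.$$
Choose $C_1$ large. With probability at least $c_1/2$, equation (5) applies and at least $c_1h^{-k}/2$ influential cells have $|\bar s_i|\le1/2$.

We now use the Kolmogorov–Rogozin inequality (Rogozin 1961). Suppose each of $N$ independent variables puts mass at most $3/4$ on every interval of length $d$. Then their sum puts mass at most $C\lambda/(d\sqrt N)$ on every interval of length $\lambda\ge d$.

On the event just described, the posterior of $\theta$ therefore puts mass at most $1/2$ on every interval of length $c\,dh^{-k/2}$. This length is of order $h^{(r-1)/2}\asymp\rho(\Gamma)$.

**The case $m=3$.** We perturb the distribution of the values of $u$ at about $\log\Gamma$ scales simultaneously. The construction treats scenarios as arms with independent unknown means, as in Wang et al. (2022).

*Step 1: the perturbations.* Put $M=\lfloor\Gamma^{1/(30r)}\rfloor$ and $h=M^{-3}$. Let $\epsilon$ range over the powers of two with $C_0M\le1/\epsilon\le M^3$; their number is of order $\log\Gamma$. With $D_{a,\epsilon}=\epsilon^2\zeta_\epsilon''*p_a$ and $\operatorname{sign}0=0$, define
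$$w_a=\sum_\epsilon\epsilon\,\zeta_\epsilon''*\operatorname{sign}(D_{a,\epsilon}).$$
Then $\int w_a=0$, $|w_a|\le C/h$ and $|w_a'|\le C/h^2$. Since $\zeta$ is even,
$$\int w_ap_a=\sum_\epsilon\epsilon^{-1}\|D_{a,\epsilon}\|_1.$$
The measures in Lemma 5 are bounded above and have means bounded below. Their average over $\epsilon$ is therefore bounded below with probability bounded below. Hence, for each $a$,
$$\Pr_g\Big\{\int w_ap_a\ge c\log\Gamma\Big\}\ge c.\tag{6}$$

*Step 2: the prior.* Take a product grid of mesh $h^3$ in $[1,2]^r\times[-1,1]$. Attach an independent uniform sign $s_o$ to each grid point $o=(a',q')$. With $\delta=c_2\Gamma^{-1/2}$, put
$$\eta(i,t)=\delta\sum_{o=(a',q')}s_o\,w_{a'}\big(q'-t_i(a')-t\big).$$
Every summand is supported in $|t|\le3r+3\le R/2$. Since $r\ge4$, we have $|\eta|\le C\delta h^{-3r-4}\le1/2$ for large $\Gamma$.

Divide the range of $V$ into $N$ equal intervals. An *arm* consists of a value of $W$, one of these intervals, and a cell $i$. Make $u$ constant on each arm. Given $g$ and the signs, draw its values independently, with density $(1+W\eta(i,t))/(2R)$ on $[-R,R]$. This prior does not depend on $(a,b,\alpha,\beta)$.

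*Step 3: separation.* Let $N\to\infty$ with everything else fixed. The functions $f(x)$ and $f(x)\mathrm E[b\cdot U+W\mid\mu=x]$ are averages of independent translates of finitely many continuous, compactly supported functions. By the law of large numbers and equicontinuity, they converge uniformly in probability.

By the symmetry of $W$, the limits of $f$ and of $f\,\mathrm E[b\cdot U\mid\mu=\cdot\,]$ do not depend on the signs. The limit of $f$ equals $1/(2R)$ on $[-2,2]$. Its $\alpha$-quantile $q_\infty$ therefore lies in $[-1,1]$ with conditional probability $1/R$, given $(g,a)$. On this event and for $1/4<\beta<3/4$, equation (5) shows that $\theta$ converges in probability to
$$\theta_\infty=\theta_0+\frac23h^k\sum_i\int\eta(i,t)\,p_a\big(q_\infty-t_i(a)-t\big)\,dt,$$
where $\theta_0$ does not depend on the signs.

Let $o=(a',q')$ be the grid point nearest to $(a,q_\infty)$. The differences $Y_a-Y_{a'}$, $t_i(a)-t_i(a')$ and $q_\infty-q'$ are $O(h^3)$. Since $|w_{a'}'|\le C/h^2$, flipping $s_o$ changes $\theta_\infty$ by at least
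$$\frac43\delta\Big(\int w_{a'}p_{a'}-Ch\Big).$$
The point $a'$ depends only on $a$. By (6), the change is at least $c\delta\log\Gamma$ on an event $\mathcal E$ that depends only on $(g,a,\alpha,\beta)$ and has probability bounded below.

*Step 4: indistinguishability.* Condition on $g$, $(a,b,\alpha,\beta)$ and all signs other than $s_o$. Under either value of $s_o$, the arms are independent. The law of the next payoff is thus determined by the posterior mean of the selected arm. By Lemma 6, the two posterior means differ by at most $C\delta$ after every history.

The divergence between the two laws of all observations is therefore at most $C\Gamma\delta^2$, whatever $N$ is. Choose $c_2$ so that their total variation distance is at most $1/2$. On $\mathcal E$, the procedure then misses $\theta_\infty$ by at least half the separation with conditional probability at least $1/4$. Taking $N$ large transfers this bound to $\theta$, with smaller constants. Since $\delta\log\Gamma\asymp\rho(\Gamma)$, the proof is complete. ∎

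## 5. Application to an Option Portfolio

The numerical example of Lin et al. (2024) has 100 stocks that follow correlated geometric Brownian motions. The portfolios hold the stocks, together with Asian and up-and-out barrier options on individual stocks. The losses jump when a running maximum crosses its barrier, so they are not even continuous in the 300 risk factors.

Suppose the covariance matrix $\Sigma$ is nonsingular, and choose $\varsigma>0$ below its smallest eigenvalue. Select $r=6$ stocks. The driving Brownian motion can be written as
$$B^0+\sqrt\varsigma\sum_{j=1}^6e_jB^j,$$
where $B^1,\dots,B^6$ are standard, $B^0$ has covariance $\Sigma-\varsigma\sum_{j\le6}e_je_j^\top$, and all seven are independent. Let $Z_j$ be the path of $B^j$ up to the risk horizon.

The options on stock $j\le6$ form book $\{j\}$. All instruments on the other 94 stocks form book $\varnothing$. Hence $k=1$ and $m=5$.

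Given $Z_0$, each selected stock is lognormal, with a density bound that has all moments. By Doob's inequality, we may take $v_S$ to be a constant multiple of one plus the sum of the squared running maxima of the stocks in book $S$. Assumption 1 therefore holds.

By Theorem 2, for almost every position in the six selected stocks, the estimator is asymptotically normal at rate $\Gamma^{-1/2}$ wherever the joint density is positive. All other holdings are arbitrary.

## 6. Conclusions

For generic stock positions in the model of Section 2, we have found the minimax rate of nested CoVaR estimation for all $1\le k<r$. The square-root rate is attainable exactly when every derivative leaves out at least four stock-specific factors. It requires no smoothness of prices, and sequential sampling does not improve the worst-case order.

The results concern the inner-level budget only. We have not optimized the arithmetic of the second stage or tested the estimator numerically. For $k=r$ we prove only the upper bound.

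## Appendix A. Proof of Theorem 2

Put $\gamma=k+5/2$. For fixed $(a,b)$, let $\|\cdot\|_*$ denote the root mean square over the simulation, and define
$$\Sigma_\ell=\int_{\mathcal A_\ell}\|\mathsf T_K\Phi_\ell(\xi)\|_*\,d\xi+\int_{(t,0)\in\mathcal A_\ell}\big(\|\mathsf T_f\Phi_\ell(t)\|_*+\|\mathsf T_F\Phi_\ell(t)\|_*\big)\,dt.$$
We prove the conclusion whenever
$$\sum_\ell n^{\gamma/2}\Sigma_\ell<\infty.\tag{7}$$

*Step 1: verification of (7).* By Lemma 3, the average of $\Sigma_\ell$ over a unit cube of positions is at most $C(1+\ell)n^{1-r/2}$. Since $\gamma/2+1-r/2=(9-2m)/4<0$, condition (7) holds almost everywhere.

Now suppose $k=1$ and (4) holds. In the pair expansion in the proof of Lemma 2, the conditional mean of $\Psi_I$ given $\mathcal G$ factorizes. The shared factors have second moment at most $e^2$. Each of the other $r-|A|$ factors is $O(n^{-3/r})$ on $\mathcal A_\ell$. As $r\ge6$,
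$$\|\Phi_\ell(\xi)\|_*^2\le C\sum_An^{-|A|-6(r-|A|)/r}\le Cn^{-6}.$$
Together with the increment bound of Lemma 1, this gives $\|\mathsf T_K\Phi_\ell(\xi)\|_*\le C\min(1,n^{-3}/|\xi_2|)$. Hence $\Sigma_\ell\le C(1+\ell)n^{-2}$, and (7) holds because $\gamma/2=7/4$.

*Step 2: the error process.* Condition (7) implies $\sum_\ell n\Sigma_\ell<\infty$. Fourier inversion then shows that $F$, $f$ and $H$ have bounded continuous first derivatives. In particular, $\partial_yH$ is a continuous joint density. Since $0\le H\le f$, its positivity at $(q,\theta)$ implies $f(q)>0$.

Put $\hat H=\hat f\chi+\hat K$ and
$$\Delta=(\Delta^F,\Delta^f,\Delta^H)=\sqrt\Gamma\,(\hat F-F,\ \hat f-f,\ \hat H-H).$$
Write $\Delta=\sum_\ell\Delta_\ell$ according to the shells. These terms are independent. Since $\Gamma\omega_\ell\le Cn^\gamma$,
$$\mathrm E\sup|\Delta_\ell|\le Cn^{\gamma/2}\Sigma_\ell,\qquad \mathrm E\sup|\nabla\Delta_\ell|\le Cn^{1+\gamma/2}\Sigma_\ell,$$
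uniformly in large $\Gamma$. By (7), the tails of the series are uniformly small. Thus $\sup|\Delta|=O_P(1)$, and $\Delta$ is stochastically equicontinuous.

For fixed $\ell$, we have $N_\ell/\Gamma\to c_0n^{-\gamma}$, and the ordinary central limit theorem applies to $\Delta_\ell(q,\theta)$. Truncating the series shows that $\Delta(q,\theta)$ has a centered normal limit.

*Step 3: the quantiles.* The function $F$ is monotone with $F'(q)>0$. Step 2 therefore shows that $\hat F<\alpha$ to the left, and $\hat F>\alpha$ to the right, of an interval of length $o_P(\Gamma^{-1/2})$ around $q-\Gamma^{-1/2}\Delta^F(q)/f(q)$. The rearranged quantile lies in this interval. Hence
$$\sqrt\Gamma(\hat q-q)=-\Delta^F(q)/f(q)+o_P(1).$$

It follows that $\hat H(\hat q,\cdot)/\hat f(\hat q)-G(\cdot\mid q)$ is uniformly $O_P(\Gamma^{-1/2})$. Expanding this ratio near $\theta$ and repeating the same argument gives
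$$\sqrt\Gamma(\hat\theta-\theta)=-\frac{\Delta^H(q,\theta)-\beta\Delta^f(q)-\partial_xG(\theta\mid q)\,\Delta^F(q)}{\partial_yH(q,\theta)}+o_P(1).$$
The leading term is a fixed linear function of $\Delta(q,\theta)$. ∎

## Appendix B. Lemmas for the Lower Bound

### B.1. Proof of Lemma 5

In this proof $n$ denotes an integer frequency, and $e(t)=e^{2\pi\mathrm it}$. The periodization $D^\circ(t)=\sum_{l\in\mathbb Z}D(t+l)$ has Fourier coefficients
$$d(n)=\int D(t)e(nt)\,dt=\tau(n)\prod_{j>k}\Big[\frac1MB_j\Big(\frac nM\Big)\sum_{i=0}^{M-1}e(ny'_{j,i})\Big].$$
Here the variables $y'_{j,i}=y_{j,i}+a_ji/M$ are independent and uniform modulo one, and
$$B_j(x)=\int_0^1e\big(x(a_js-2s^2)\big)\,ds.$$
The factor $\tau(n)$ is $\prod_{j\le k}\int_0^1e(nha_js)\,ds$, multiplied by $-(2\pi\epsilon n)^2\int\zeta(s)e(\epsilon ns)\,ds$ for the first choice of $D$ and by $2\mathrm i\sin(2\pi nh)$ for the second.

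In both cases $\tau(0)=0$, and for some $c_*=c_*(r)>0$,
$$|\tau(n)|\le C\min\big(\epsilon|n|,(\epsilon|n|)^{-1}\big),\qquad |\tau(n)|\ge c\quad\text{if }c_*\le\epsilon n\le2c_*.$$

The phase of $B_j$ is stationary at $a_j/4\in[1/4,1/2]$. The Fresnel integral, with integration by parts in the tails, gives $|B_j(x)|=(4|x|)^{-1/2}+O(1/|x|)$. Since also $|B_j|\le1$, we have $|B_j(x)|\le C|x|^{-1/2}$ for all $x\ne0$.

*Second moment.* The $j$th bracket has second moment $|B_j(n/M)|^2/M$. If $C_0$ is large, this is at least $c/n$ when $\epsilon n\ge c_*$. Summing over $c_*\le\epsilon n\le2c_*$ gives
$$s^2:=\mathrm E\int_0^1|D^\circ|^2\ge c\,\epsilon^{m-1}.$$

*Fourth moment.* The Fourier series converges absolutely, and
$$\mathrm E\int_0^1|D^\circ|^4=\sum_{n_1+\dots+n_4=0}\mathrm E\prod_{t=1}^4d(n_t),$$
where all $n_t\ne0$. Since $\mathrm E|\sum_ie(ny'_{j,i})|^4\le2M^2$, the quadruples that split into two opposite pairs contribute at most $3\cdot2^ms^4$.

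For any other quadruple, only the terms with four equal arc indices survive, so $\mathrm E\prod_t\sum_ie(n_ty'_{j,i})=M$. Put $A(n)=|\tau(n)||n|^{-m/2}$ and $A(0)=0$. By the Hausdorff–Young inequality, these quadruples contribute at most
$$CM^{-m}\sum_{n_1+\dots+n_4=0}\prod_tA(n_t)\le CM^{-m}\|A\|_{\ell^{4/3}}^4\le CM^{-m}\epsilon^{2m-3}\le C\epsilon^{2m-2}.$$
We used $m\le3$ and $M^{-m}\le2C_0\epsilon$. The fourth moment is therefore at most $Cs^4$.

By the Paley–Zygmund inequality, the set $\{t\in[0,1):|D^\circ(t)|\ge s/2\}$ has expected measure at least $c$. The sum defining $D^\circ$ has at most $6r+3$ nonzero terms. At each point of this set, one of them has modulus at least $s/(12r+6)$. ∎

### B.2. Proof of Lemma 6

Suppose there are $n_+$ positive and $n_-$ negative payoffs, and put $n=n_++n_-$. The posterior under the uniform prior on $[-R,R]$ has density $\varpi\propto e^\lambda$, where
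$$\lambda(t)=n_+\log(2R+t)+n_-\log(2R-t),\qquad cn\le-\lambda''\le Cn,\qquad|\lambda'|\le Cn.$$
Let $\bar t$ be the posterior mean under $\eta$, and put $\psi(t)=(t-\bar t)\varpi(t)$. The difference of the two posterior means equals
$$\frac{\int\psi\,(\tilde\eta-\eta)}{\int(1+\tilde\eta)\varpi}.$$
The denominator is at least $1/2$. If $n=0$, then $\psi$ is affine and the numerator vanishes. For $n\ge1$ we claim that
$$\int_{-R/2}^{R/2}|\psi|\le Cn^{-1/2},\qquad\int_{-R/2}^{R/2}|\psi''|\le Cn^{1/2}.\tag{8}$$

Note that $\psi''=\varpi\,[2\lambda'+(t-\bar t)(\lambda''+\lambda'^2)]$. Let $t^*$ maximize $\lambda$ on $[-R,R]$. Strong concavity gives $\varpi(t)\le\varpi(t^*)e^{-cn(t-t^*)^2}$.

If $t^*$ is an endpoint, then $\varpi(t^*)\le Cn$. Both $|\psi|$ and $|\psi''|$ are then at most $Cn^3e^{-cn}$ on $[-R/2,R/2]$, which gives (8).

If $t^*$ is interior, then $\varpi(t^*)\le C\sqrt n$ and $|\lambda'(t)|\le Cn|t-t^*|$. Also $|\bar t-t^*|\le3\int|t-t^*|\varpi\le Cn^{-1/2}$. Integrating against the Gaussian bound gives (8) again.

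Finally, bound $\int\psi\varphi_\epsilon''$ either directly or after two integrations by parts. By (8),
$$\sum_\epsilon\Big|\int\psi\varphi_\epsilon''\Big|\le C\sum_\epsilon\min\Big(\frac1{\epsilon\sqrt n},\ \epsilon\sqrt n\Big)\le C,$$
because the scales are distinct powers of two. ∎

## References

Adrian T, Brunnermeier MK (2016) CoVaR. *American Economic Review* 106(7).

Beskos A, Papaspiliopoulos O, Roberts GO, Fearnhead P (2006) Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B* 68(3).

Broadie M, Du Y, Moallemi CC (2015) Risk estimation via regression. *Operations Research* 63(5).

Chen X, Gao WY (2025) Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Frees EW (1994) Estimating densities of functions of observations. *Journal of the American Statistical Association* 89.

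Giles MB (2008) Multilevel Monte Carlo path simulation. *Operations Research* 56(3).

Giles MB, Haji-Ali AL (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7(2).

Giné E, Mason DM (2007) On local U-statistic processes and the estimation of densities of functions of several sample variables. *Annals of Statistics* 35(3).

Gordy MB, Juneja S (2010) Nested simulation in portfolio risk measurement. *Management Science* 56(10).

Hong LJ, Juneja S, Liu G (2017) Kernel smoothing for nested estimation with application to portfolio risk measurement. *Operations Research* 65(3).

Huang W, Lin N, Hong LJ (2022) Monte-Carlo estimation of CoVaR. arXiv:2210.06148.

Kaufman R (1968) On Hausdorff dimension of projections. *Mathematika* 15.

Kuntz J, Crucinio FR, Johansen AM (2022) Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statistics and Computing* 32.

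Liang G, Lin S, Shen ZJM, Zhang K (2026) Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. arXiv:2612.06986.

Lin N, Song Y, Hong LJ (2024) Efficient nested estimation of CoVaR: A decoupled approach. arXiv preprint.

Rogozin BA (1961) On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications* 6.

Wang W, Wang Y, Zhang X (2024) Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. *Management Science* 70.

Wang Y, Baharav TZ, Han Y, Jiao J, Tse D (2022) Beyond the best: Estimating distribution functionals in infinite-armed bandits. *Advances in Neural Information Processing Systems* 35.

Xu Y, Wang X (2026) Nested multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122.
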